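# Asymptotic Normality of Smooth Neural Networks and Other Singular Models for Almost Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical limit theory of empirical risk minimization requires a unique minimizer with a nonsingular Hessian. Neural networks and mixture models violate this requirement, and non-normal limits and slow rates are known to occur. It is shown here that such behavior is confined to a null set of data distributions, provided that the losses are smooth functions of the *data point*. Nothing is assumed about convexity, identifiability or the parametrization, and the model may be infinite dimensional. After an arbitrarily small random contamination of a given distribution, almost surely, the ordinary empirical risk minimizer is asymptotically normal in function space with rate $\sqrt n$. Its excess risk, multiplied by $n$, has a weighted chi-square limit, and the bootstrap is consistent. The required smoothness is determined exactly. For classes of Sobolev smoothness $m>d/2$ on a $d$-dimensional space and with metric entropy $O(\varepsilon^{-q})$, the result holds if and only if $q+d/m<2$. Without an entropy restriction, the condition is $m>d$. The proof establishes second-order differentiability of the optimal value along the empirical process.

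## 1 Introduction

Many learning methods select a model by minimizing an average loss over independent observations $Z_1,\dots,Z_n$ from an unknown distribution $P$. If each candidate is identified with its loss function $z\mapsto\ell(z)$, penalty included, such a method solves

$$\min_{\ell\in\mathcal L}\ \frac1n\sum_{i=1}^n\ell(Z_i) \tag{1}$$

over some class $\mathcal L$. The solution $\hat\ell_n$ estimates a minimizer $\ell_P$ of the risk $P\ell=\int\ell\,dP$.

Suppose that $\mathcal L$ is smoothly parametrized and that the risk has a unique minimizing parameter with a nonsingular Hessian. Then the estimator is asymptotically normal, its excess risk is of order $1/n$, and the expected gap between test and training error is asymptotically twice the expected excess risk (Huber, 1967; Takeuchi, 1976). White (1989) applies this theory to neural networks by assuming uniqueness and nonsingularity. For kernel methods with smooth convex losses, the penalty guarantees both properties, and normality holds in an infinite-dimensional function space (Hable, 2012).

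Without convexity, the conclusions can fail. Non-normal limits and divergent likelihood ratios occur when $P$ is a singular point of the model; see Hartigan (1985), Fukumizu (2003) and Watanabe (2009). Less is known when $P$ lies outside the model, which is the usual situation in machine learning. Mendelson (2008) obtains fast rates for targets that are separated from those with several best approximations, and Mehta and Williamson (2014) obtain them under stochastic mixability. Watanabe (2010) derives $1/n$ Bayesian learning curves for analytic models. He assumes that the optimal density is unique and satisfies a growth condition called renormalizability. He also gives an example with rate $n^{-2/3}$ and leaves the general non-renormalizable case open. All of these conditions involve the unknown $P$.

This raises the question of *how large the set of distributions is on which the classical theory fails*. The closest result that we know of is due to Benning and Dereich (2025). For one hidden layer, an analytic activation, the squared loss and a Gaussian random target, they show that the population risk is almost surely a Morse function on the parameters without redundant neurons. They also show that this cannot be extended to redundant parameters. Their theorem does not cover deep or nonparametric models, and it does not address the sampling distribution.

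In this article, the question is answered for global minimizers over arbitrary classes of smooth losses. A random probability measure $Q$ is constructed which does not depend on the model. For a given distribution $\bar P$ and any $\sigma\in(0,1]$, the distribution $P=(1-\sigma)\bar P+\sigma Q$ almost surely has a unique risk minimizer, and

$$\sqrt n\,(\hat\ell_n-\ell_P)$$

converges weakly to a Gaussian process. The other classical conclusions hold as well. The estimator (1) is not modified in any way, and the class need not be a manifold or have finite dimension. In particular, networks of any depth with smooth activations are covered, and Watanabe's two assumptions hold almost surely for smooth density models.

The result has a sharp threshold. On a $d$-dimensional sample space, Sobolev smoothness $m>d/2$ makes $\mathcal L$ a Donsker class. Almost sure normality for all classes requires twice as much: it holds for $m>d$ and fails for $d/2<m\le d$. The exact boundary under an additional entropy bound is also determined.

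The setting is described in Section 2. Section 3.1 states the results and gives examples, and Section 3.2 outlines the argument. Section 4 discusses the scope of the results. Complete proofs are in the appendix.

## 2 Empirical Risk Minimizers and Random Distributions

Let $(\mathcal Z,\mu)$ be a probability space and $d\in\mathbb N$. For $k\ge1$, let $e_k:\mathcal Z\to\mathbb R^{N_k}$ be measurable. Assume that the constant $1$ and the components of all $e_k$ form an orthonormal system in $L_2(\mu)$. Throughout, $g_k$ denotes a standard Gaussian vector in $\mathbb R^{N_k}$. It is assumed that, for some $c\ge 1$,

$$c^{-1}2^{kd}\le N_k\le c\,2^{kd},\qquad \mathbb E\sup_{z}|\langle g_k,e_k(z)\rangle|\le c\sqrt{k2^{kd}}. \tag{2}$$

The second condition implies

$$\sup_z|e_k(z)|^2\le 2c^2k2^{kd}. \tag{3}$$

For $s\ge0$, let $H^s$ be the Hilbert space of functions $h=h_0+\sum_{k\ge1}\langle h_k,e_k\rangle$ with

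$$\|h\|_s^2=\sum_{k\ge0}2^{2ks}|h_k|^2<\infty .$$

Thus $\|\cdot\|_0$ is the $L_2(\mu)$-norm. For $s>d/2$, the series converges uniformly by (3), and $h$ is identified with its sum.

The main example is $\mathcal Z=[0,1]^d\times\mathcal Y$ with a finite label set $\mathcal Y$ and the uniform distribution $\mu$. Take boundary-corrected wavelets (Cohen et al., 1993), multiply them by an orthonormal basis of functions on $\mathcal Y$, and group them by resolution level. The first block is a basis of the coarsest space with the constants removed. Localization of wavelets gives $\sup_z|\langle g_k,e_k(z)\rangle|\le C2^{kd/2}\max_i|g_{k,i}|$, and hence (2). For $s$ below the regularity of the wavelets, $H^s$ is the usual Sobolev space; see Giné and Nickl (2016, §4.3).

Let $m>d/2$ and $0<q\le d/m$. A nonempty set $\mathcal L\subset H^m$ is called a *class of type $(m,q)$* if it is closed in $L_2(\mu)$ and, for some $R<\infty$,

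$$\sup_{\ell\in\mathcal L}\|\ell\|_m\le R,\qquad \log N(\varepsilon,\mathcal L,\|\cdot\|_0)\le R\,\varepsilon^{-q}\quad\forall\,\varepsilon>0, \tag{4}$$

where $N$ denotes the covering number. Such a class is compact in the supremum norm. A class that is not closed can be replaced by its closure. Every bounded subset of $H^m$ satisfies the entropy bound with $q=d/m$. A Lipschitz image of a bounded Euclidean set satisfies it with every $q>0$.

Let $\mathbb P_n$ be the empirical measure, and fix numbers $\eta_n\ge0$ with $n\eta_n\to0$. An *empirical risk minimizer* is any measurable $\hat\ell_n\in\mathcal L$ with

$$\mathbb P_n\hat\ell_n\le\min_{\ell\in\mathcal L}\mathbb P_n\ell+\eta_n .$$

Its bootstrap version $\hat\ell_n^*$ is defined in the same way from the empirical measure $\mathbb P_n^*$ of $n$ independent draws $Z_1^*,\dots,Z_n^*$ from $\mathbb P_n$. The *excess risk* is $\mathcal E(\ell)=P\ell-\min_{\ell'\in\mathcal L}P\ell'$.

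It remains to define "almost every distribution". Fix $\beta\ge0$, let $\xi_k\in\mathbb R^{N_k}$ be independent standard Gaussian vectors, and put

$$W=\sum_{k\ge1}\tau_k\langle\xi_k,e_k\rangle,\qquad \tau_k=\frac{2^{-k(d/2+\beta)}}{12\,c\,k^2}.$$

Larger values of $\beta$ make $W$ smoother. By (2) and Markov's inequality, the event

$$\mathcal A=\Big\{\sum_k\tau_k\|\langle\xi_k,e_k\rangle\|_\infty\le\tfrac12\Big\}$$

has probability at least $1/2$. On $\mathcal A$, the function $1+W$ is a probability density with values in $[1/2,3/2]$. For a probability measure $\bar P$ on $\mathcal Z$ and $\sigma\in(0,1]$, let $\Pi$ be the conditional law, given $\mathcal A$, of

$$P=(1-\sigma)\bar P+\sigma Q,\qquad dQ=(1+W)\,d\mu. \tag{5}$$

The total variation distance between $P$ and $\bar P$ is at most $\sigma$. Using one perturbation for all base points is the idea behind prevalence (Hunt et al., 1992) and smoothed analysis (Spielman and Teng, 2004).

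The distribution $P$ is drawn once and stays fixed as $n\to\infty$. In the theorems, $\mathbb E$ and weak convergence $\rightsquigarrow$ refer to sampling from this fixed $P$.

## 3 Asymptotic Normality

### 3.1 Main Results

The first theorem concerns the fitted function.

**Theorem 3.1.** *Let $\mathcal L$ be a class of type $(m,q)$, let $\sigma\in(0,1]$, and define*

$$b=m\Big(1-\frac q2\Big)-\frac d2-\beta .$$

*Assume one of the following:*

*(i) $b>0$ and $\bar P$ has a bounded $\mu$-density;*

*(ii) $b>d$ and $\bar P$ is arbitrary.*

*Let $0\le s<b/2$. Then the following statements hold for $\Pi$-almost every $P$.*

*(a) The risk has a unique minimizer $\ell_P\in\mathcal L$. There is a $c_P>0$ such that $\mathcal E(\ell)\ge c_P\|\ell-\ell_P\|_s^2$ for all $\ell\in\mathcal L$.*

*(b) There is a measurable $I_P:\mathcal Z\to H^s$ with $PI_P=0$ and $P\|I_P\|_s^2<\infty$ such that every sequence of empirical risk minimizers satisfies*

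$$\mathbb E\Big\|\sqrt n(\hat\ell_n-\ell_P)-\frac1{\sqrt n}\sum_{i=1}^nI_P(Z_i)\Big\|_s\longrightarrow0 .$$

*In particular, $\sqrt n(\hat\ell_n-\ell_P)\rightsquigarrow\mathbb G$ in $H^s$, where $\mathbb G$ is centered Gaussian.*

*(c) The conditional law of $\sqrt n(\hat\ell_n^*-\hat\ell_n)$, given the data, converges weakly in probability to the law of $\mathbb G$.*

Case (ii) allows $\bar P$ to be discrete or concentrated on a manifold. It also allows $s>d/2$, so that the convergence holds in the supremum norm.

The second theorem concerns test and training errors.

**Theorem 3.2.** *Let the assumptions of Theorem 3.1 hold.*

*(a) For $\Pi$-almost every $P$, there are $\lambda_j\ge0$ with $\kappa=\sum_j\lambda_j<\infty$ such that*

$$n\,\big(\mathcal E(\hat\ell_n),\ \mathbb P_n\ell_P-\mathbb P_n\hat\ell_n\big)\rightsquigarrow(\chi,\chi),\qquad\chi=\frac12\sum_j\lambda_j\gamma_j^2,$$

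*where the $\gamma_j$ are independent standard normal variables. Moreover,*

$$\mathbb E\,\mathcal E(\hat\ell_n)=\frac{\kappa+o(1)}{2n},\qquad\mathbb E\big(P\hat\ell_n-\mathbb P_n\hat\ell_n\big)=\frac{\kappa+o(1)}{n}.$$

*(b) For every $\delta\in(0,1)$, with $\Pi$-probability at least $1-\delta$,*

$$\mathbb E\,\mathcal E(\hat\ell_n)\le\frac{C}{\sigma\delta\,n}+2\eta_n\qquad\text{for all }n\ge1 .$$

*The constant $C$ depends only on $c,d,m,q,\beta,R$ and, in case (i), on the bound for the density of $\bar P$.*

For $\beta=0$, the condition $b>0$ reads $q+d/m<2$. The next theorem shows that a different choice of the random density cannot improve on this, even on the boundary. A density is called *two-sided bounded* if it is bounded and bounded away from zero.

**Theorem 3.3.** *Let $m>d/2$, $0<q\le d/m$ and $q+d/m\ge2$. Let $\Pi'$ be any Borel probability measure on $L_2(\mu)$ that is concentrated on two-sided bounded probability densities. Then there is a class $\mathcal L$ of type $(m,q)$ with the following property. For $\Pi'$-almost every $P$, either the risk minimizer is not unique, or $\sqrt n\|\hat\ell_n-\ell_P\|_0$ fails to be bounded in probability for every sequence of exact empirical risk minimizers.*

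Combining this with Theorem 3.1 for $\bar P=\mu$, $\beta=0$ and $s=0$ gives a characterization.

**Corollary 3.4.** *Let $m>d/2$ and $0<q\le d/m$. The following are equivalent.*

1. *There is a random two-sided bounded density such that, for every class of type $(m,q)$, almost surely the risk minimizer is unique and $\sqrt n(\hat\ell_n-\ell_P)$ has a Gaussian limit in $L_2(\mu)$.*
2. *$q+d/m<2$.*

*In particular, the threshold for arbitrary bounded classes in $H^m$ is $m>d$.*

The following examples use the cube, with wavelets of sufficiently high regularity.

**Example 3.5 (Deep networks).** Consider any fixed architecture composed of infinitely differentiable operations, such as affine maps, tanh, GELU and softmax attention. Let the weights range over a compact set, and let $\ell(x,y)$ be the cross-entropy loss plus a bounded penalty on the weights. With positive weight decay, the restriction to a compact set is automatic. All derivatives in $x$ are uniformly bounded, so $\mathcal L$ is bounded in $H^m$ for any prescribed $m$. Hence case (ii) applies to every $\bar P$ and every $\beta$.

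The fitted log-odds $\hat\ell_n(x,y')-\hat\ell_n(x,y)$ are linear in $\hat\ell_n$. They are therefore asymptotically normal, uniformly in $x$, and the bootstrap estimates their law consistently. Symmetries and redundant neurons play no role.

**Example 3.6 (Density models).** Let $\mathcal L$ consist of the functions $-\log p$, where $p$ ranges over a family of $\mu$-densities. If $\mathcal L$ is closed and bounded in $H^m$ with $m>d$, case (i) applies with $\beta=0$. Write $p_*=e^{-\ell_P}$ and $h=\ell-\ell_P$. As the losses are uniformly bounded, Theorem 3.1(a) gives

$$\mathrm{KL}(p_*\,\|\,p)=\int p_*(e^{-h}-1+h)\,d\mu\le C\|h\|_0^2\le \frac C{c_P}\,\mathcal E(\ell).$$

So, for almost every $P$, the optimal density is unique and the problem is renormalizable in the sense of Watanabe (2010).

**Example 3.7 (Denoising).** Let $\ell_f(x)=\mathbb E|f(x+\tau g)-x|^2$, where $g$ is standard Gaussian in $\mathbb R^d$ and $\tau>0$. Let $f$ range over *any* uniformly bounded family of measurable maps. Gaussian convolutions of uniformly bounded functions have uniformly bounded derivatives of each order, so case (ii) applies. This covers bounded denoisers built from ReLU networks, and also the objectives of diffusion models whose noise levels are bounded away from zero.

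**Remark 3.8 (Null sets and degenerate limits).** The exceptional set may depend on $\mathcal L$, $\bar P$ and $\sigma$, and the examples cited in the introduction show that it cannot be removed. The limit $\mathbb G$ may be degenerate; for a finite class it is zero. Where the classical regularity conditions hold, uniqueness of weak limits shows that $\mathbb G$ is the usual sandwich limit.

### 3.2 Supplements and Outline of the Proof

The estimator is studied through a functional on a normed space of signed measures. The functional is first differentiated in restricted directions, and differentiability is then strengthened until a delta-method applies. This scheme is described in van der Vaart and Wellner (1996, §3.9) and is carried out for convex kernel methods in Hable (2012). There the derivative comes from the implicit function theorem, which is not available for an arbitrary set $\mathcal L$. Here the functional is $P\mapsto-\min_\ell P\ell$, which is convex whatever $\mathcal L$ is.

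If $\mathcal Z$ is finite, Alexandrov's theorem shows that this functional is twice differentiable almost everywhere. Asplund (1973) uses the same observation for metric projections onto closed sets. The theorem does not carry over to Hilbert spaces in general (Matoušková and Zajíček, 1998). There are versions along the Cameron–Martin space of a Gaussian measure (Bogachev and Goldys, 1999). These do not suffice, because $\mathbb P_n-P$ is much rougher than the Cameron–Martin directions of $W$.

The proof therefore has four steps.

1. A maximal inequality bounds the average curvature of the functional in each block $k$, simultaneously at all scales. The bound is the Gaussian width of $\mathcal L$ in that block divided by $\sigma\tau_k$, which is roughly $2^{-kb}$.
2. A comparison in convex order transfers this bound from Gaussian directions to the empirical process.
3. High blocks are then negligible uniformly in $n$, and Alexandrov's theorem handles the remaining ones.
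4. A subgradient inequality converts the expansion of the optimal value into an expansion of the minimizer.

Bounds on the mean curvature of a Gaussian-smoothed support function are familiar from online learning (Abernethy et al., 2014). The inequality in Step 1 is of the Hopf–Dunford–Schwartz type and is proved by a touching argument, as in the Alexandrov–Bakelman–Pucci estimate. Its uniformity over scales is what gives a result for a fixed $P$, as opposed to an average over $P$.

Theorem 3.3 uses a random code in each of a sparse sequence of blocks. The best codeword is unstable under very small noise. This is the chaos property of the random energy model, and its derivation from hypercontractivity is standard; see Chatterjee (2014).

## 4 Conclusions

For losses that are sufficiently smooth in the data, the classical asymptotic theory holds in function space for almost every distribution, however singular the model is. The required smoothness is exactly $q+d/m<2$.

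The results concern global minimizers over a fixed class, computed to accuracy $o(1/n)$. They do not describe local minima found by gradient methods or models that grow with $n$, and the constants may be large. The perturbation acts on the joint law of inputs and labels, and it typically makes a well-specified model slightly misspecified. Losses that violate (4), such as the zero-one loss or unsmoothed ReLU networks in high dimension, are not covered.

## 5 Appendix: Proofs

In Sections 5.1–5.4, the assumptions of Theorem 3.1 are in force, and $C$ denotes constants with the dependence stated in Theorem 3.2(b). In case (ii), we take $d/2<s<b/2$; the conclusions for smaller $s$ follow by embedding. Put $b'=b$ in case (i) and $b'=b-d$ in case (ii), so that $b'>0$.

### 5.1 Preparations

For $r\ge0$, let $V_r$ be the Hilbert space of sequences $u=(u_k)_{k\ge1}$, $u_k\in\mathbb R^{N_k}$, with

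$$|u|_r^2=\sum_k2^{-2kr}|u_k|^2<\infty.$$

Under the pairing $\langle u,h\rangle=\sum_{k\ge1}\langle u_k,h_k\rangle$, it is the dual of $\{h\in H^r:h_0=0\}$. Write $h^\circ=h-h_0$. A vector in $\mathbb R^{N_k}$ is identified with the sequence that vanishes outside block $k$. The parts of $u$ in the blocks $k\le J$ and $k>J$ are denoted by $u^{\le J}$ and $u^{>J}$.

A finite signed measure $\nu$ is represented by the sequence $(\nu e_k)_{k\ge1}$. By (3), this sequence lies in $V_r$ for every $r>d/2$, and

$$\nu\ell=\nu(\mathcal Z)\,\ell_0+\langle\nu,\ell\rangle\qquad\forall\,\ell\in\mathcal L.$$

The measure $P$ in (5) is represented by

$$\theta_k=(1-\sigma)\bar Pe_k+\sigma\tau_k\xi_k. \tag{6}$$

In both cases of the theorem, $\theta\in V_s$: use Bessel's inequality in case (i) and $s>d/2$ in case (ii). Formula (6) defines an element of $V_m$ almost surely even without conditioning on $\mathcal A$. The conditioning increases probabilities by a factor of at most $2$.

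Define the *value functional*

$$\varphi(u)=\max_{\ell\in\mathcal L}\big(-\ell_0-\langle u,\ell\rangle\big),\qquad u\in V_m.$$

It is convex and $R$-Lipschitz, and $\varphi(\theta)=-\min_\ell P\ell$. For $x\in\mathbb R^{N_k}$,

$$\varphi(u+x)-\varphi(u)\le\sup_{\ell\in\mathcal L}\langle x,-\ell_k\rangle. \tag{7}$$

Since $|\ell_k|\le R2^{-km}$ and $q<2$, Dudley's entropy bound and (4) give

$$w_k:=\mathbb E\sup_{\ell\in\mathcal L}\langle g_k,-\ell_k\rangle\le C\int_0^{2R2^{-km}}\varepsilon^{-q/2}\,d\varepsilon\le C\,2^{-km(1-q/2)}. \tag{8}$$

### 5.2 A Maximal Inequality

**Lemma 5.1.** *Let $A\subset\mathbb R^N$ be bounded, and let $\psi:\mathbb R^N\to\mathbb R$ be convex with*

$$\psi(x+h)-\psi(x)\le\sup_{a\in A}\langle h,a\rangle\qquad\forall\,x,h. \tag{9}$$

*For a standard Gaussian vector $g$, put $w=\mathbb E\sup_{a\in A}\langle g,a\rangle$ and*

$$M(x)=\sup_{t>0}\frac{\mathbb E\psi(x+\sqrt t\,g)-\psi(x)}t .$$

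*If $X\sim\mathcal N(x_0,\tau^2I)$ with $\tau>0$, then $\Pr(M(X)>y)\le w/(2\tau y)$ for all $y>0$.*

**Proof.** Write $\mathsf H_tf(x)=\mathbb Ef(x+\sqrt t\,g)$. Jensen's inequality and (9) give $0\le\mathsf H_t\psi-\psi\le w\sqrt t$. Hence

$$f(x)=\sup_{t\ge0}\big(\mathsf H_t\psi(x)-yt\big)$$

is finite. It is a supremum of convex functions satisfying (9), so it is convex and satisfies (9). In particular, $\mathsf H_rf\ge f$ for all $r>0$.

Let $M(x)>y$. The continuous function $t\mapsto\mathsf H_t\psi(x)-yt$ exceeds its value at $0$ somewhere and tends to $-\infty$. So it has a maximizer $t_*>0$. It is differentiable on $(0,\infty)$, and therefore $\partial_t\mathsf H_t\psi(x)=y$ at $t=t_*$. Moreover, $f\ge\mathsf H_{t_*}\psi-yt_*$ everywhere, with equality at $x$. The semigroup property gives

$$\liminf_{r\downarrow0}\frac{\mathsf H_rf(x)-f(x)}r\ge\lim_{r\downarrow0}\frac{\mathsf H_{t_*+r}\psi(x)-\mathsf H_{t_*}\psi(x)}r=y .$$

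On the other hand, (9) for $f$ implies

$$\mathbb E(\mathsf H_rf-f)(X)=\mathbb E\big[f(x_0+\sqrt{\tau^2+r}\,g)-f(x_0+\tau g)\big]\le\big(\sqrt{\tau^2+r}-\tau\big)w\le\frac{rw}{2\tau}.$$

Fatou's lemma, applied to the nonnegative functions $(\mathsf H_rf-f)/r$, proves the claim. $\square$

Define

$$M_k=\sup_{t>0}\frac{\mathbb E_{g_k}\varphi(\theta+\sqrt t\,g_k)-\varphi(\theta)}t,\qquad\Lambda=\sup_{k\ge1}k^{-4}2^{kb}M_k .$$

**Lemma 5.2.** *For every $y>0$, we have $\Pi(\Lambda>y)\le C/(\sigma y)$. Moreover, $\Pi$-almost surely, for every $J$, the restriction of $v\mapsto\varphi(\theta+v)$ to the first $J$ blocks has a second-order Taylor expansion at $0$.*

**Proof.** First omit the conditioning on $\mathcal A$. Given the other blocks, $\theta_k$ is Gaussian with covariance $\sigma^2\tau_k^2I$. Lemma 5.1, (7) and (8) yield

$$\Pr\big(M_k>yk^42^{-kb}\big)\le\frac{w_k2^{kb}}{2\sigma\tau_k\,yk^4}\le\frac C{\sigma yk^2}.$$

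Summing over $k$ gives the first assertion.

Alexandrov's theorem states that a finite convex function on a Euclidean space has a second-order Taylor expansion at Lebesgue-almost every point (Evans and Gariepy, 1992, §6.4). Given $\theta^{>J}$, the vector $\theta^{\le J}$ has a Lebesgue density. Fubini's theorem therefore gives the second assertion for each $J$. (The event is Borel, since it can be expressed by Cauchy conditions on countably many difference quotients.)

Conditioning on $\mathcal A$ at most doubles the exceptional probabilities. $\square$

### 5.3 Second-Order Differentiability of the Value Functional

Until the end of Section 5.4, fix a $P$ for which $\Lambda<\infty$ and all the expansions of Lemma 5.2 exist. Let $\ell_P$ be any risk minimizer. For $u\in V_m$, define

$$D(u)=\varphi(\theta+u)-\varphi(\theta)+\langle u,\ell_P\rangle=\max_{\ell\in\mathcal L}\big(-\langle u,\ell-\ell_P\rangle-\mathcal E(\ell)\big). \tag{10}$$

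The function $D$ is convex, continuous and nonnegative, and $D(0)=0$. The linear term in (10) has mean zero at a centered Gaussian vector. Hence

$$\mathbb ED(\sqrt t\,g_k)\le\min\{M_kt,\ w_k\sqrt t\}\qquad\forall\,t\ge0. \tag{11}$$

Since $\sum_k(2k^2)^{-1}<1$, convexity and continuity also give

$$D(u^{>J})\le\sum_{k>J}\frac{D(2k^2u_k)}{2k^2}\qquad\forall\,u\in V_m,\ J\ge0. \tag{12}$$

**Lemma 5.3.** *There are finite numbers $\alpha_J\to0$ such that*

$$D(v^{>J})\le\alpha_J|v|_s^2\qquad\forall\,v\in V_s,\ J\ge0. \tag{13}$$

*Furthermore, Theorem 3.1(a) holds.*

**Proof.** Let $0\ne x\in\mathbb R^{N_k}$ and $\gamma=\langle g_k,x\rangle/|x|$. Then $\gamma$ is standard normal, and the conditional mean of $|x|g_k$ given $\gamma$ is $\gamma x$. Also, $D(\gamma x)\ge\gamma D(x)$ for $\gamma\ge1$. Jensen's inequality and (11) give

$$M_k|x|^2\ge\mathbb ED(\gamma x)\ge\mathbb E[\gamma\mathbf 1_{\{\gamma\ge1\}}]\,D(x)\ge\tfrac15D(x).$$

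By (12), inequality (13) holds with $\alpha_J=\sup_{k>J}10k^22^{2ks}M_k$. These numbers are finite and tend to $0$, because $M_k\le\Lambda k^42^{-kb}$ and $2s<b$.

Let $\ell\in\mathcal L$ and $h=\ell-\ell_P$. By (10) and (13), $\mathcal E(\ell)\ge-\langle v,h\rangle-\alpha_0|v|_s^2$ for all $v\in V_s$. Optimizing over $v$ gives

$$\|h^\circ\|_s^2\le4\alpha_0\,\mathcal E(\ell).$$

The constant coefficient is $h_0=\mathcal E(\ell)-\langle\theta,h^\circ\rangle$. Since $\theta\in V_s$ and $\mathcal E$ is bounded on $\mathcal L$, the number $h_0^2$ is also at most a constant multiple of $\mathcal E(\ell)$. This proves quadratic growth, and uniqueness follows. $\square$

For sequences $v$ with finitely many nonzero blocks, define

$$B(v)=\lim_{t\downarrow0}2t^{-2}D(tv).$$

Because $D\ge0=D(0)$, the Taylor expansions of $D$ have no linear term. So the limit exists, $B$ is a positive semidefinite quadratic form, and for each $J$,

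$$D(v)=\tfrac12B(v)+o(|v|_s^2)\qquad\text{as }v\to0\text{ within the first }J\text{ blocks}. \tag{14}$$

Factor out the null space of $B$ and take the completion. This gives a separable Hilbert space $\mathcal K$ and a linear map $T$ with $\|Tv\|^2=B(v)$. By (13), $T$ extends to a bounded operator $V_s\to\mathcal K$ with

$$\|Tv^{>J}\|^2\le2\alpha_J|v|_s^2. \tag{15}$$

Point masses need not belong to $V_s$ in case (i). The next lemma shows that $T$ can nevertheless be applied to them in the mean-square sense.

**Lemma 5.4.** *The maps $S_J(z)=T\big((\delta_z-P)^{\le J}\big)$ converge in $L_2(P;\mathcal K)$ to a map $S$ with $PS=0$.*

**Proof.** Fatou's lemma and (11) give $\mathbb EB(g_k)\le2M_k$. The covariance matrix of $e_k(Z_1)$ has norm at most $C$ in case (i), by orthonormality. It has norm at most $Ck2^{kd}$ in case (ii), by (3). Hence, in both cases,

$$\mathbb EB\big(e_k(Z_1)-\theta_k\big)\le C\Lambda k^52^{-kb'}.$$

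The left-hand side is the squared $L_2(P;\mathcal K)$-norm of $S_k-S_{k-1}$, so these norms are summable. Each $S_J$ is centered, and therefore so is the limit. $\square$

### 5.4 The Empirical Process and the Delta-Method

Put

$$D_n(u)=nD(u/\sqrt n),\qquad U_n=\sqrt n(\mathbb P_n-P),\qquad G_n=\frac1{\sqrt n}\sum_{i=1}^nS(Z_i).$$

Inequalities (12) and (13) also hold with $D_n$ in place of $D$.

**Lemma 5.5.** *For all $n\ge1$, $J\ge0$ and $t\in\mathbb R$,*

$$\mathbb ED_n(tU_n^{>J})\le C(1+\Lambda)(1+t^2)\sum_{k>J}k^82^{-kb'}. \tag{16}$$

*The same bound holds for $\sqrt n(\mathbb P_n^*-\mathbb P_n)$ in place of $U_n$.*

**Proof.** Fix a block $k$. Let $\gamma_i$ be independent standard normal variables, independent of the data, and let $\epsilon_i$ be their signs. Symmetrization for convex functions, followed by Jensen's inequality with $\epsilon_i=\sqrt{\pi/2}\,\mathbb E[\gamma_i\mid\epsilon_i]$, gives

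$$\mathbb ED\big(t(\mathbb P_n-P)e_k\big)\le\mathbb ED\Big(\frac{2t}n\sum_i\epsilon_ie_k(Z_i)\Big)\le\mathbb ED\Big(\frac{\sqrt{2\pi}\,t}n\sum_i\gamma_ie_k(Z_i)\Big).$$

Let $\hat\Sigma=\mathbb P_n(e_ke_k^\top)$. Given the data, the last argument is centered Gaussian with covariance $2\pi t^2\hat\Sigma/n$. Adding an independent centered Gaussian vector cannot decrease the mean of a convex function. So $\hat\Sigma$ may be replaced by $\|\hat\Sigma\|I$, and (11) yields

$$\mathbb ED_n(tU_{n,k})\le\min\Big\{2\pi t^2M_k\,\mathbb E\|\hat\Sigma\|,\ \ |t|\,w_k\sqrt{2\pi n\,\mathbb E\|\hat\Sigma\|}\Big\}. \tag{17}$$

In case (ii), $\|\hat\Sigma\|\le Ck2^{kd}$ by (3). The first term in (17) is then at most $C\Lambda t^2k^52^{-kb'}$.

In case (i), we use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $N\times N$ matrices $X_i$ with $\|X_i\|\le L$, it states that

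$$\mathbb E\Big\|\sum_i X_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EX_i\Big\|+L\log N.$$

Since $P$ has a bounded density, this and (3) give

$$\mathbb E\|\hat\Sigma\|\le C\big(1+k^22^{kd}/n\big). \tag{18}$$

If $2^{kd}\le n$, the first term in (17) is at most $C\Lambda t^2k^62^{-kb}$. If $2^{kd}>n$, the second term is at most $C|t|\,k\,w_k2^{kd/2}\le C|t|\,k2^{-kb}$.

In every case, therefore,

$$\mathbb ED_n(tU_{n,k})\le C(1+\Lambda)(1+t^2)k^62^{-kb'}.$$

Apply this with $2k^2t$ in place of $t$ and insert it into (12) to obtain (16).

For the bootstrap, argue conditionally on the original data. This gives (17) with $\hat\Sigma^*=\mathbb P_n^*(e_ke_k^\top)$ in place of $\hat\Sigma$. The deterministic bound of case (ii) is unchanged. In case (i), two successive applications of the matrix Chernoff inequality give (18) for $\hat\Sigma^*$. $\square$

Only the following three properties of $(U_n,G_n)$ are needed for the expansion.

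* **(N1)** For every $t\in\mathbb R$, $\ \sup_n\mathbb ED_n(tU_n^{>J})\to0$ as $J\to\infty$.
* **(N2)** For every $J$, $\ \sup_n\mathbb E|U_n^{\le J}|_s^4<\infty$.
* **(N3)** $\sup_n\mathbb E\|G_n-TU_n^{\le J}\|^2\to0$ as $J\to\infty$.

Property (N1) is Lemma 5.5. Property (N2) holds because each $e_k$ is bounded. The expectation in (N3) equals $P\|S-S_J\|^2$, which tends to $0$ by Lemma 5.4.

**Proposition 5.6.** *If (N1)–(N3) hold, then for every $t\in\mathbb R$,*

$$\mathbb E\sup_{|v|_s\le1}\Big|D_n(tU_n+v)-\tfrac12\|tG_n+Tv\|^2\Big|\longrightarrow0 .$$

**Proof.** Write $x=tU_n+v$, $x'=x^{\le J}$ and $x''=x^{>J}$, and let $a\in(0,1)$. Apply convexity to the identities

$$x=a\,\frac{x'}a+(1-a)\frac{x''}{1-a},\qquad ax'=ax+(1-a)\frac{-ax''}{1-a}.$$

As $D_n\ge0$, this gives

$$\frac1aD_n(ax')-\frac1aD_n\Big(\frac{-ax''}{1-a}\Big)\le D_n(x)\le aD_n\Big(\frac{x'}a\Big)+D_n\Big(\frac{x''}{1-a}\Big). \tag{19}$$

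Fix $r\in\mathbb R$. For the high blocks, convexity, (13) and (N1) imply

$$\sup_n\mathbb E\sup_vD_n(rx'')\le\tfrac12\sup_n\mathbb ED_n(2rtU_n^{>J})+2r^2\alpha_J\xrightarrow[J\to\infty]{}0 .$$

On the first $J$ blocks, $D_n\to B/2$ uniformly on bounded sets by (14). Both functions are bounded by $\alpha_0|\cdot|_s^2$. Property (N2) supplies uniform integrability, so for fixed $J$,

$$\mathbb E\sup_v\big|D_n(rx')-\tfrac12r^2\|Tx'\|^2\big|\xrightarrow[n\to\infty]{}0 .$$

By (N2), (N3) and (15), the quantity $\Gamma=\sup_n\mathbb E\sup_v\|tG_n+Tv\|^2$ is finite, and

$$\sup_n\mathbb E\sup_v\Big|\|Tx'\|^2-\|tG_n+Tv\|^2\Big|\xrightarrow[J\to\infty]{}0 .$$

Now let first $n\to\infty$ and then $J\to\infty$ in (19). The limit superior of the expectation in the proposition is at most $\frac12(a^{-1}-1)\Gamma$. Letting $a\uparrow1$ completes the proof. $\square$

**Proof of Theorem 3.1.** Part (a) is contained in Lemma 5.3.

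For part (b), put $\Delta_n=\sqrt n(\hat\ell_n-\ell_P)$. By (10),

$$D_n(U_n)=n\big(\mathbb P_n\ell_P-\min_\ell\mathbb P_n\ell\big).$$

Hence the definition of $\hat\ell_n$ gives

$$D_n(U_n)-n\eta_n\le-\langle U_n,\Delta_n\rangle-n\mathcal E(\hat\ell_n)\le D_n(U_n). \tag{20}$$

By (10) again, $D_n(x)\ge-\langle x,\Delta_n\rangle-n\mathcal E(\hat\ell_n)$ for all $x\in V_m$. Together with (20), this yields

$$-\langle x-U_n,\Delta_n\rangle\le D_n(x)-D_n(U_n)+n\eta_n\qquad\forall\,x\in V_m. \tag{21}$$

Fix $\varepsilon\in(0,1)$ and take $x=U_n+\varepsilon v$ with $|v|_s\le1$. By Proposition 5.6, there are random variables $\rho_n\ge0$, not depending on $v$, such that $\mathbb E\rho_n\to0$ and

$$-\varepsilon\langle v,\Delta_n\rangle\le\varepsilon\langle G_n,Tv\rangle_{\mathcal K}+\tfrac12\varepsilon^2\|T\|^2+\rho_n .$$

Let $T^*:\mathcal K\to\{h\in H^s:h_0=0\}$ be the adjoint of $T$. Taking the supremum over $v$ gives

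$$\|\Delta_n^\circ+T^*G_n\|_s\le\tfrac12\varepsilon\|T\|^2+\rho_n/\varepsilon .$$

Since $\varepsilon$ is arbitrary,

$$\mathbb E\|\Delta_n^\circ+T^*G_n\|_s\to0. \tag{22}$$

Next, take $x=(1\pm\varepsilon)U_n$ in (21). With new remainders $\rho_n$ of the same kind, Proposition 5.6 gives

$$\big|\langle U_n,\Delta_n\rangle+\|G_n\|^2\big|\le\tfrac12\varepsilon\|G_n\|^2+\rho_n/\varepsilon .$$

Combining this with (20) and Proposition 5.6 shows that, with remainders tending to $0$ in $L_1$,

$$-\langle U_n,\Delta_n\rangle=\|G_n\|^2+o(1),\qquad n\mathcal E(\hat\ell_n)=\tfrac12\|G_n\|^2+o(1). \tag{23}$$

The constant coefficient of $\Delta_n$ equals $\sqrt n\,\mathcal E(\hat\ell_n)-\langle\theta,\Delta_n^\circ\rangle$. Its first term tends to $0$ in $L_1$ by (23). Since $\theta\in V_s$, relation (22) proves the expansion in (b) with

$$I_P(z)=-T^*S(z)+\langle\theta,T^*S(z)\rangle\cdot1 .$$

The Gaussian limit follows from the central limit theorem for square-integrable variables in a separable Hilbert space.

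For part (c), put $U_n^*=\sqrt n(\mathbb P_n^*-P)$ and $G_n^*=n^{-1/2}\sum_iS(Z_i^*)$. Use the decomposition $U_n^*=U_n+\sqrt n(\mathbb P_n^*-\mathbb P_n)$. Then (N1) follows from convexity and Lemma 5.5, and (N2) follows from boundedness of the $e_k$. The expectation in (N3) is at most $2P\|S-S_J\|^2$. So the proof of (b) applies to $\hat\ell_n^*$. Subtracting the two expansions gives

$$\sqrt n(\hat\ell_n^*-\hat\ell_n)=\sqrt n(\mathbb P_n^*-\mathbb P_n)I_P+o(1)$$

with a remainder tending to $0$ in $L_1$. For a square-integrable variable in a separable Hilbert space, the conditional law of the centered and scaled bootstrap mean converges almost surely to the Gaussian limit of the sample mean (Giné and Zinn, 1990). This proves (c). $\square$

**Proof of Theorem 3.2.** We have $G_n\rightsquigarrow G$ in $\mathcal K$, where $G$ is centered Gaussian with the covariance operator of $S(Z_1)$. Let $\lambda_j$ be the eigenvalues of this operator. Then $\|G\|^2$ has the law of $\sum_j\lambda_j\gamma_j^2$, and $\mathbb E\|G_n\|^2=\sum_j\lambda_j=\kappa$ for every $n$. Part (a) follows from (23) and the identities

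$$n(\mathbb P_n\ell_P-\mathbb P_n\hat\ell_n)=-\langle U_n,\Delta_n\rangle-n\mathcal E(\hat\ell_n),\qquad n\,\mathbb E(P\hat\ell_n-\mathbb P_n\hat\ell_n)=-\mathbb E\langle U_n,\Delta_n\rangle .$$

For part (b), combine (20) with (21) at $x=2U_n$. As $D_n\ge0$,

$$n\mathcal E(\hat\ell_n)\le D_n(2U_n)+2n\eta_n .$$

Lemma 5.5 with $J=0$ bounds the mean of the first term by $C(1+\Lambda)$ for all $n$. By Lemma 5.2, $\Lambda\le C/(\sigma\delta)$ with $\Pi$-probability at least $1-\delta$. $\square$

### 5.5 Sharpness of the Threshold

The following form of Gaussian hypercontractivity is used (Nelson, 1973; see O'Donnell, 2014, §11.1). Let $X$ and $Y$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Then, for every Borel set $A$,

$$\Pr(X\in A,\ Y\in A)\le\Pr(X\in A)^{2/(1+|\rho|)}. \tag{24}$$

**Proof of Theorem 3.3.**

*Part 1: Construction of the class.* For each bounded density, Bessel's inequality gives $|Pe_k|\to0$. So there are $k_1<k_2<\cdots$ such that

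$$\Pi'\big(|Pe_{k_j}|>8^{-j}\big)\le2^{-j},\qquad L_j:=2^{k_jmq}\ge4^j,\qquad N_{k_j}\ge2 .$$

By the Borel–Cantelli lemma, $\Pi'$-almost every $P$ satisfies

$$|Pe_{k_j}|\le8^{-j}\qquad\text{for all large }j. \tag{25}$$

Define

$$K_j=\lceil e^{L_j}\rceil,\qquad r_j=2^{-j}2^{-k_jm},\qquad n_j=\lceil16^jN_{k_j}L_j\rceil .$$

The assumption $q+d/m\ge2$ means $d+mq\ge2m$. Therefore

$$\sqrt{n_j}\,r_j\ge c^{-1/2}2^j\longrightarrow\infty. \tag{26}$$

Draw independent standard Gaussian vectors $g_{j,i}\in\mathbb R^{N_{k_j}}$ for $1\le i\le K_j$. Define the codewords $a_{j,i}=r_jN_{k_j}^{-1/2}g_{j,i}$ and the class

$$\mathcal L=\Big\{\sum_{j\ge1}\langle a_{j,i_j},e_{k_j}\rangle\ :\ 1\le i_j\le K_j\text{ for all }j\Big\}.$$

Since $q\le d/m$, we have $\log K_j\le2cN_{k_j}$. For independent standard Gaussian vectors $g,g'\in\mathbb R^N$ and $A>1$,

$$\Pr(|g|>A\sqrt N)\le e^{-(A-1)^2N/2},\qquad\Pr(|g-g'|\le\sqrt N/A)\le(C/A)^N,$$

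where $C$ is an absolute constant. Union bounds and the Borel–Cantelli lemma show that, almost surely, there is a finite $A$ with

$$|a_{j,i}|\le Ar_j,\qquad|a_{j,i}-a_{j,i'}|\ge r_j/A\qquad\forall\,j,\ \forall\,i\ne i'. \tag{27}$$

Consequently, $\mathcal L$ is bounded in $H^m$ and compact in $L_2(\mu)$. Deleting the blocks with $2^{-k_jm}\le\varepsilon$ changes each function by at most $A\varepsilon$ in $L_2(\mu)$. The logarithm of the number of remaining functions is at most

$$\sum_{j:\,2^{-k_jm}>\varepsilon}2L_j\le C\varepsilon^{-q}.$$

So $\mathcal L$ is almost surely of type $(m,q)$.

*Part 2: The angle between population and sample coefficients.* Fix a $P$ which has a two-sided bounded density and satisfies (25). From now on, the positive constants $C,c_1,c_2,c_3$ may depend on $P$ but not on $j$.

The risk and the empirical risk are minimized separately in each block. If $Pe_{k_j}=0$ for some $j$, the risk minimizer is not unique and there is nothing to prove. Otherwise, it is unique for almost every code.

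For large $j$, write $N=N_{k_j}$, $n=n_j$, $x=Pe_{k_j}$ and $y=\mathbb P_ne_{k_j}$. Let $y^\perp$ be the projection of $y$ onto the orthogonal complement of $x$. It is the mean of $n$ independent centered vectors $X_i$, namely the projections of the $e_{k_j}(Z_i)$. The density bounds, orthonormality and (3) give

$$c_1N\le\mathbb E|X_1|^2\le CN,\qquad|X_1|^2\le Ck_jN.$$

Since $k_j/n_j$ is bounded,

$$\mathbb E|y^\perp|^2\ge\frac{c_1N}n,\qquad\mathbb E|y^\perp|^4\le\frac{n\,\mathbb E|X_1|^4+3n^2(\mathbb E|X_1|^2)^2}{n^4}\le C\Big(\frac Nn\Big)^2 .$$

Also, $\mathbb E|y-x|^2\le CN/n$. By the Paley–Zygmund and Markov inequalities, there is a $c_2>0$ such that the event

$$E_j=\big\{|y^\perp|^2\ge c_2N/n,\ \ |y-x|^2\le N/(c_2n)\big\}$$

has probability at least $c_2$. This event does not depend on the code.

We have $N/n\le16^{-j}/L_j\le64^{-j}$. Together with (25), this gives $|y|^2\le C\,64^{-j}$ on $E_j$. Hence, on $E_j$, the cosine $\rho$ of the angle between $x$ and $y$ satisfies

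$$1-\rho^2=\frac{|y^\perp|^2}{|y|^2}\ge\frac{c_3\,4^j}{L_j}. \tag{28}$$

*Part 3: Instability of the best codeword.* Condition on a sample in $E_j$. The vectors

$$\big(\langle x,g_{j,i}\rangle/|x|\big)_{i\le K_j}\qquad\text{and}\qquad\big(\langle y,g_{j,i}\rangle/|y|\big)_{i\le K_j}$$

are jointly Gaussian and standard, with cross-covariance $\rho I$. The set on which coordinate $i$ is minimal has Gaussian measure $1/K_j$. By (24) and (28), the probability that the two vectors have a common minimal coordinate is at most

$$K_j^{\,1-2/(1+|\rho|)}\le K_j^{-(1-\rho^2)/4}\le\exp(-c_34^{j-1}).$$

These bounds are summable. By Tonelli's theorem, for almost every code, the sampling probability that $E_j$ occurs and the population-optimal codeword of block $k_j$ is also empirically optimal tends to $0$.

If that codeword is not empirically optimal, then every exact empirical risk minimizer satisfies $\|\hat\ell_{n_j}-\ell_P\|_0\ge r_j/A$ by (27). Thus, for almost every code,

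$$\liminf_{j\to\infty}\ \Pr\big(\sqrt{n_j}\,\|\hat\ell_{n_j}-\ell_P\|_0\ge\sqrt{n_j}\,r_j/A\big)\ge c_2 .$$

By (26), the sequence $\sqrt n\|\hat\ell_n-\ell_P\|_0$ is not bounded in probability.

The assertion of the theorem therefore holds for $\Pi'$-almost every $P$ and almost every code. By Fubini's theorem, there is a single code satisfying (27) for which it holds for $\Pi'$-almost every $P$. $\square$

## References

Abernethy, J., Lee, C., Sinha, A. and Tewari, A. (2014). Online linear optimization via smoothing. *Proc. COLT*.

Asplund, E. (1973). Differentiability of the metric projection in finite-dimensional Euclidean space. *Proc. Amer. Math. Soc.* 38.

Benning, F. and Dereich, S. (2025). In almost all shallow analytic neural network optimization landscapes, efficient minimizers have strongly convex neighborhoods. arXiv:2504.08867.

Bogachev, V. I. and Goldys, B. (1999). Second derivatives of convex functions in the sense of A. D. Aleksandrov on infinite-dimensional spaces with measure. *Doklady Mathematics*.

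Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18.

Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. *J. Multivariate Anal.* 106.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*.

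Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symposium*.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

Matoušková, E. and Zajíček, L. (1998). Second order differentiability and Lipschitz smooth points of convex functionals. *Czechoslovak Math. J.* 48.

Mehta, N. A. and Williamson, R. C. (2014). From stochastic mixability to fast rates. arXiv:1406.3781.

Mendelson, S. (2008). Obtaining fast error rates in nonconvex situations. *J. Complexity* 24.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.

Takeuchi, K. (1976). Distribution of information statistics and criteria for adequacy of models (in Japanese). *Suri-Kagaku* 153.

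Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Watanabe, S. (2010). Asymptotic learning curve and renormalizable condition in statistical learning theory. arXiv:1001.2957.

White, H. (1989). Learning in artificial neural networks: a statistical perspective. *Neural Computation* 1.
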